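Claude

*Autonomous unpublished manuscript*

Research Article

# Acceleration and Resonance in the Hybrid FR-WYL Conjugate Gradient Method

The worst-case local rate of the hybrid conjugate gradient method with $\beta_k=\lambda_1\beta_k^{\rm WYL}+\lambda_2\beta_k^{\rm FR}$ is studied. The weights are fixed and nonnegative, the line search is exact, and there are no restarts. The objective is quadratic near its minimizer, with condition number $\kappa$. In two variables, the exact worst-case convergence factor is found for $0<2\lambda_1+\lambda_2\le1$. On the edge $2\lambda_1+\lambda_2=1$, $\lambda_1>0$, this factor is $1-\Theta(1/\sqrt\kappa)$, although the method does not reduce to linear conjugate gradients. The main result is that this acceleration is lost in four variables, where a resonance between two intermediate eigenvalues sustains a run with factor $1-\Theta(1/\kappa)$. In four or more variables, no fixed weights improve on the worst-case order of steepest descent. A safeguard on $\beta_k$ restores the two-variable rate in every dimension.

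## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a smooth function to be minimized, and write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. A nonlinear conjugate gradient (CG) method computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad d_0=-g_0. \tag{1.1}$$

The Fletcher-Reeves (FR) formula [1] and the Wei-Yao-Liu (WYL) formula [2] are

$$\beta_k^{\rm FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta_k^{\rm WYL}=(1+c_k)\beta_k^{\rm FR},\qquad c_k=-\frac{g_{k+1}^Tg_k}{\|g_{k+1}\|\|g_k\|}. \tag{1.2}$$

Yuan [3] combined them with weights $\lambda_1,\lambda_2\ge0$:

$$\beta_k^H=\lambda_1\beta_k^{\rm WYL}+\lambda_2\beta_k^{\rm FR}=\phi(c_k)\beta_k^{\rm FR},\qquad \phi(c)=\lambda_1+\lambda_2+\lambda_1c. \tag{1.3}$$

Put $\Lambda=2\lambda_1+\lambda_2$. We assume $\Lambda>0$, since $\Lambda=0$ is steepest descent. For the strong Wolfe-Powell line search with curvature parameter $\sigma$, Yuan proved sufficient descent when $\Lambda\sigma<1/2$, and global convergence when also $\Lambda\le1$. The choice of the weights was left open.

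Formula (1.3) reduces to linear CG only if $\lambda_1+\lambda_2=1$, and FR is the only such method with $\Lambda\le1$. In [3], the bound $\Lambda\le1$ comes from a Cauchy-Schwarz estimate. We ask whether its edge $\Lambda=1$ has any meaning for the *speed* of the method.

A method without restarts reaches the neighborhood of a minimizer with an inherited search direction. Crowder and Wolfe [4] and Powell [5] showed that the usual CG recurrence may then converge only linearly, even on a quadratic. Powell [6] showed that FR can be arbitrarily slow in two variables. Kuruzov, Dorofeev, and Gasnikov [7] recently constructed a slow orbit of this kind for a subspace method. Das Gupta et al. [8] obtained worst-case bounds for the FR and Polak-Ribière-Polyak methods on smooth strongly convex functions. We know of no sharp rate for (1.3).

Let $R_n(\kappa)$ be the worst convergence factor of (1.3), with exact line search, on functions of $n$ variables that are quadratic near the minimizer with condition number at most $\kappa$. For fixed weights and $\kappa\to\infty$, our results are as follows.

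| Weights | $1-R_2(\kappa)$ | $1-R_n(\kappa)$, $n\ge4$ |
|---|---|---|
| $\Lambda<1$ | $\sim 2(1+\lambda_2)/((1-\Lambda)\kappa)$ | $\Theta(1/\kappa)$ |
| $\Lambda=1$, $\lambda_1>0$ | $\sim\sqrt{2(1+\lambda_2)/\kappa}$ | $\Theta(1/\kappa)$ |
| $\Lambda>1>\lambda_2$ | not determined | $O(1/\kappa)$ |
| $\lambda_2\ge1$ | $0$ | $0$ |

The second row is the main one. There, every run in two variables is accelerated, and so is every run with constant gradient angles and norm ratios in any dimension. The slow runs must therefore be of a different kind. They are periodic up to scaling, and they use two eigenvalues whose ratio is close to $1:4$.

Section 2 states the algorithm and defines $R_n(\kappa)$. Section 3 gives the upper bounds and the elementary lower bounds. Section 4 constructs the resonant runs, and Section 5 concludes.

## 2. Algorithm

We study the method of [3] in the following form.

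**Algorithm 2.1** (the hybrid method with exact line search).

*Step 1.* Take $x_0\in\mathbb R^n$, and put $d_0=-g_0$, $k=0$. Stop if $g_0=0$.

*Step 2.* Minimize $f$ along $d_k$ to obtain $x_{k+1}$, so that $g_{k+1}^Td_k=0$. Stop if $g_{k+1}=0$.

*Step 3.* Put $d_{k+1}=-g_{k+1}+\beta_k^Hd_k$, increase $k$ by one, and return to Step 2.

All directions satisfy $g_k^Td_k=-\|g_k\|^2$. A *run* is a sequence produced by Steps 2 and 3 on a strictly convex quadratic $Q(x)=\frac12x^TAx$, from any point and direction satisfying this equality. Its *factor* is $\limsup\|x_k\|^{1/k}$, or zero if it terminates. The same factor is obtained from $\|g_k\|$ or $\sqrt{Q(x_k)}$.

For $\kappa>1$, define $R_n(\kappa)$ as the supremum of the factors of all runs in $\mathbb R^n$ with $\operatorname{cond}(A)\le\kappa$. It is nondecreasing in $n$.

If Algorithm 2.1 converges to a minimizer near which $f$ is a strictly convex quadratic, then its tail is a run, up to translation. The next lemma gives the converse. A similar device is used in [7].

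**Lemma 2.2.** *Every infinite run is the tail of a sequence generated by Algorithm 2.1 on a $C^\infty$ function that equals $Q$ outside a ball not containing the origin. Each step goes to the global minimizer on its line. It also satisfies the strong Wolfe-Powell conditions for every $\sigma>0$ and every sufficient decrease parameter at most $1/2$.*

*Proof.* Number the run from $k=1$, and put $w=d_1+g_1$, so that $w\perp g_1$. If $w=0$, take $f=Q$. Otherwise put

$$g_0=-(\lambda_1+\lambda_2)\frac{\|g_1\|^2}{\|w\|^2}w,\qquad \alpha_0=\frac{\|g_0\|^2}{g_0^TAg_0},\qquad x_0=x_1+\alpha_0g_0. \tag{2.1}$$

Then $-\beta_0^Hg_0=w$ and $Q(x_0)-Q(x_1)=\frac12\alpha_0\|g_0\|^2$.

Add to $Q$ the function $(g_0-Ax_0)^T(x-x_0)$, multiplied by a smooth cutoff with values in $[0,1]$ that equals one near $x_0$. If the cutoff is supported in a small enough ball, the sum $f$ exceeds $Q(x_1)$ on that ball. Hence $\nabla f(x_0)=g_0$, and the line minimizers are those of $Q$. Every step has $g_{k+1}^Td_k=0$ and $f_{k+1}-f_k=\frac12\alpha_kg_k^Td_k$. □

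## 3. The Properties and the Rate of Convergence

From now on we consider only infinite runs, under the following assumption.

**Assumption 3.1.** *The objective is $f(x)=\frac12x^TAx$, where $A$ is symmetric with eigenvalues in $[\mu,L]$, $\mu>0$, and $L/\mu=\kappa$.*

Write $\beta_k=\phi_k\beta_k^{\rm FR}$ and $v_k=d_k/\|g_k\|^2$. The iteration becomes

$$g_{k+1}=g_k+\gamma_kAv_k,\qquad v_{k+1}=\phi_kv_k-\frac{g_{k+1}}{\|g_{k+1}\|^2},\qquad \gamma_k=\frac1{v_k^TAv_k}. \tag{3.1}$$

Here $g_k^Tv_k=-1$, $g_{k+1}^Tv_k=0$, and $\gamma_k=2(f_k-f_{k+1})$. In particular $|c_k|<1$, so $\phi(c_k)>0$. Denote

$$\rho_k=\frac{\|g_{k+1}\|}{\|g_k\|},\qquad \tau_k=\sqrt{\frac{f_{k+1}}{f_k}},\qquad q_k=-\frac{g_{k+1}^Tg_k}{\gamma_k},\qquad W_k=\frac{\|g_{k+1}\|^2}{\gamma_k}. \tag{3.2}$$

We have $-4g_{k+1}^Tg_k\le\|g_{k+1}-g_k\|^2\le L\gamma_k$ and $\|v_k\|\ge1/\|g_k\|$. Therefore

$$q_k\le L/4,\qquad W_k\ge\mu\rho_k^2. \tag{3.3}$$

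For real $s$ outside the spectrum of $A$, put $B=(A-sI)^{-1}$ and

$$\mathcal F_s(g,v)=(g^TBg)(v^TABv)-s(g^TBv)^2+g^TBv. \tag{3.4}$$

This function is modeled on the generating function of Uhlenbeck's integrals for the Neumann system [9].

**Lemma 3.2.** *For any choice of the numbers $\phi_k$ in (3.1),*

$$\mathcal F_s(g_{k+1},v_{k+1})=\phi_k^2\mathcal F_s(g_k,v_k)+\phi_k(1-\phi_k)g_{k+1}^TBv_k, \tag{3.5}$$

$$q_{k+1}=\phi_kq_k+\phi_k(1-\phi_k)W_k. \tag{3.6}$$

*Proof.* Write $a=g^TBg$, $b=g^TBv$, and $e=v^TABv$, so that $\mathcal F_s=ae-sb^2+b$. We use $AB=I+sB$.

If $g^Tv=-1$ and $\gamma=1/v^TAv$, replacing $g$ by $g+\gamma Av$ changes $(a,b,e)$ to

$$(a-\gamma+2\gamma sb+\gamma^2se,\quad b+\gamma e,\quad e).$$

If $g^Tv=0$ and $G=\|g\|^2$, replacing $v$ by $v-g/G$ changes $(a,b,e)$ to

$$(a,\quad b-a/G,\quad e+1/G-2sb/G+sa/G^2).$$

Both substitutions preserve $ae-sb^2+b$. Thus

$$\mathcal F_s(g_k,v_k)=\mathcal F_s(g_{k+1},v_k),\qquad \mathcal F_s(g_{k+1},v_{k+1})=\mathcal F_s(g_{k+1},\phi_kv_k),$$

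which gives (3.5).

Next, $g_{k+1}^TAv_k=q_k+W_k$. As $s\to\infty$, we therefore have $s^2g_{k+1}^TBv_k\to-(q_k+W_k)$ and $s^2\mathcal F_s(g_{k+1},v_k)\to-q_k$. So (3.5) implies (3.6). □

The next estimate is a case of the generalized Wielandt inequality [10]. Put $K=(\kappa-1)/(\kappa+1)$.

**Lemma 3.3.** *Every step satisfies*

$$\frac{1+c_k}{1-c_k}\cdot\frac{1+\tau_k}{1-\tau_k}\le\kappa,\qquad\text{that is,}\qquad \tau_k\le\frac{K-c_k}{1-Kc_k}. \tag{3.7}$$

*In particular, $c_k<K$.*

*Proof.* Let $M$ and $M'$ be the Gram matrices of $g_k,g_{k+1}$ in the Euclidean and the $A^{-1}$ inner products. The exact line search gives $M'_{12}=2f_{k+1}=\tau_k\sqrt{M'_{11}M'_{22}}$. Let $r=\sqrt{M_{11}M_{22}/(M'_{11}M'_{22})}$, which lies in $[\mu,L]$.

The matrices $M-\mu M'$ and $LM'-M$ are positive semidefinite. Their determinants, together with the inequality $(a_1^2-b_1^2)(a_2^2-b_2^2)\le(a_1a_2-b_1b_2)^2$, give

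$$c_kr+\mu\tau_k\le r-\mu,\qquad c_kr+L\tau_k\le L-r.$$

Hence $\mu(1+\tau_k)\le r(1-c_k)$ and $r(1+c_k)\le L(1-\tau_k)$. Multiplying these proves (3.7). □

### 3.1. The Rate with $\Lambda\le1$

In this subsection $0<\Lambda\le1$ and $\lambda_2<1$. The last condition excludes only FR. Let $\rho_*\in(0,1)$ be the unique solution of

$$\frac{(1+\rho)(1+\lambda_2\rho)}{(1-\rho)(1-\Lambda\rho)}=\kappa, \tag{3.8}$$

and put $c_*=(\lambda_1+\lambda_2)\rho_*/(1-\lambda_1\rho_*)$. Then

$$\rho_*=\frac{c_*}{\phi(c_*)}=\frac{K-c_*}{1-Kc_*}. \tag{3.9}$$

Together with (1.3), we treat the safeguarded formula

$$\beta_k^S=\max\left\{\beta_k^H,\ \min\left\{\beta_k^{\rm FR},\,-\frac{g_{k+1}^Tg_k}{\|g_k\|^2}\right\}\right\}. \tag{3.10}$$

For this formula, $\phi_k=\max\{\phi(c_k),\min\{1,c_k/\rho_k\}\}$. Whenever $c_k>0$, denote $\eta_k=\phi(c_k)\rho_k/c_k$.

**Lemma 3.4.** *A run of either formula has factor zero, or has $c_k>0$ for all $k$ from some index $k_0$ on. In the second case its factor is at most $K$. If, in addition, the products $\eta_{k_0}\cdots\eta_k$ are bounded, its factor is at most $\rho_*$.*

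*Proof.* Since $0<\phi_k\le1$, (3.6) shows that $q_k$ stays positive once it is positive.

Suppose that $q_k\le0$ for all $k$. Then $\phi_k=\phi(c_k)\le\lambda_1+\lambda_2<1$. Now (3.6) gives $|q_{k+1}|\le\phi_k|q_k|$ and $(1-\phi_k)W_k\le|q_k|$. By (3.3), $\rho_k\to0$, so the factor is zero.

In the other case, (3.7) gives $\tau_k\le K$ for $k\ge k_0$. For the last statement, note that $\log\phi(e^x)$ is convex in $x$, while

$$\log\frac{K-e^x}{1-Ke^x}=\log K-\sum_{l\ge1}\frac{K^{-l}-K^l}{l}e^{lx}$$

is concave for $e^x<K$. Let $\bar c$ be the geometric mean of $c_k$ over $M$ steps starting at $k_0$. Jensen's inequality gives

$$\prod\rho_k\le C\left(\frac{\bar c}{\phi(\bar c)}\right)^M,\qquad \prod\tau_k\le\left(\frac{K-\bar c}{1-K\bar c}\right)^M, \tag{3.11}$$

with $C$ independent of $M$. The first base increases with $\bar c$ and the second decreases. By (3.9), one of them is at most $\rho_*$. The two products differ by a factor of at most $\sqrt\kappa$, so the claim follows. □

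**Theorem 3.5.** *If $0<\Lambda\le1$ and $\lambda_2<1$, then $R_2(\kappa)=\rho_*$, and $\rho_*\le R_n(\kappa)\le K$ for all $n\ge2$.*

*Proof.* The bound $K$ is in Lemma 3.4. Let $n=2$ and $c_k>0$ for $k\ge k_0$. Let $t_k$ be the tangent of the angle between $d_k$ and $-g_k$. Since $d_k\perp g_{k+1}$ in the plane, $t_k=c_k/\sqrt{1-c_k^2}$. This is bounded, because $c_k<K$. Moreover,

$$t_{k+1}=\frac{\beta_k^H\|d_k\|}{\|g_{k+1}\|}=\phi(c_k)\rho_k\sqrt{1+t_k^2}=\eta_kt_k.$$

Lemma 3.4 now gives $R_2(\kappa)\le\rho_*$.

For the lower bound we use a zigzag like that of steepest descent [11]. Suppose that a sequence satisfies, for all integers $k$,

$$g_{k+1}=((1+\beta)I-A)g_k-\beta g_{k-1},\qquad g_{k+1}^TA^{-1}(g_{k+1}-g_k)=0,\qquad \beta_k^H=\beta. \tag{3.12}$$

Then $x_k=A^{-1}g_k$ is a run with $d_k=x_{k+1}-x_k$. Take $\rho=\rho_*$, $c=c_*$, $\beta=c\rho$, and

$$A=\operatorname{diag}\big((1-\rho)(1-c),\,(1+\rho)(1+c)\big),\qquad g_k=\rho^k\big(\sqrt{1-c},\,(-1)^k\sqrt{1+c}\big).$$

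The recurrence has characteristic roots $\rho,c$ in the first coordinate and $-\rho,-c$ in the second. The two terms in the orthogonality condition cancel. Finally, $c_k=c$ and $\phi(c)\rho^2=\beta$. So (3.12) holds, and $\operatorname{cond}(A)=\kappa$ by (3.9). □

Expanding (3.8) gives the two asymptotic formulas in the table.

**Theorem 3.6.** *If $0<\Lambda\le1$ and $\lambda_2<1$, the worst-case factor of the safeguarded formula (3.10) is $\rho_*$ in every dimension $n\ge2$.*

*Proof.* Let $c_k>0$ for $k\ge k_0$. Since $W_k/q_k=\rho_k/c_k$, (3.6) reads

$$\frac{q_{k+1}}{q_k}=1+(1-\phi_k)\left(\frac{\phi_k\rho_k}{c_k}-1\right). \tag{3.13}$$

For (3.10), the right side equals $1+(1-\phi(c_k))\max\{\eta_k-1,0\}$. We have $1-\phi(c_k)\ge1-\phi(K)>0$ and $q_k\le L/4$. Hence $\sum\max\{\eta_k-1,0\}<\infty$, and Lemma 3.4 applies. The safeguard does not change the zigzag of Theorem 3.5. □

Because $0\le\beta_k^S\le\beta_k^{\rm FR}$, the global convergence theory of Gilbert and Nocedal [12] for $\sigma<1/2$ also covers (3.10).

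*Remark 3.7.* Suppose that a run of (1.3), in any dimension, has constant $c_k$ and $\rho_k$. Its factor is positive, so $c_k>0$ by Lemma 3.4. Then (3.13) and (3.3) force $\eta_k\le1$, so its factor is at most $\rho_*$. Such runs cannot disprove acceleration on the edge $\Lambda=1$.

### 3.2. The Rate with the Other Weights

The following examples are in the spirit of [4, 6].

**Theorem 3.8.** *If $\lambda_2\ge1$, then $R_2(\kappa)=1$. If $\Lambda>1>\lambda_2$, then for all large $\kappa$,*

$$R_3(\kappa)\ge1-\frac{4\lambda_1}{(\Lambda-1)\kappa}. \tag{3.14}$$

*Proof.* Let $\lambda_2\ge1$, so that $\phi_k\ge1$. We can make $q_0=-\|g_0\|^2v_0^TAv_0-g_0^TAv_0$ arbitrarily negative by enlarging the component of $v_0$ orthogonal to $g_0$. By (3.6), $q_k\le q_0<0$ for all $k$, so the run does not terminate. Also

$$\gamma_k\le\frac{\|g_k\|\|g_{k+1}\|}{|q_0|}\le\frac{2Lf_k}{|q_0|}.$$

Thus $f_{k+1}/f_k\ge1-L/|q_0|$, which proves the first statement.

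Now let $\Lambda>1>\lambda_2$. Then $c=(1-\lambda_1-\lambda_2)/\lambda_1$ lies in $(-1,1)$, and $\phi(c)=1$. For $\rho<1$ close to one, put

$$\mu=(1-c)(1-\rho),\qquad L=(1+\rho)^2,\qquad \cos\vartheta=\frac{1+\rho^2-\mu}{2\rho},\qquad w=\frac{2\rho(1-c)}{L-\mu}.$$

Then $|\cos\vartheta|<1$ and $0<w<1$. Take $A=\operatorname{diag}(\mu,\mu,L)$, $\beta=\rho^2$, and

$$g_k=\rho^k\big(\sqrt w\cos k\vartheta,\ \sqrt w\sin k\vartheta,\ (-1)^k\sqrt{1-w}\big).$$

The recurrence in (3.12) holds, and $c_k=1-w(1+\cos\vartheta)=c$. The orthogonality condition reduces to $w/\mu+(1-w)/L=1/(1-\rho^2)$, which holds by the choice of $w$ and $\mu$. Since $L/\mu\le4/((1-c)(1-\rho))$ and $1-c=(\Lambda-1)/\lambda_1$, we obtain (3.14). □

## 4. A Resonant Run in Four Variables

It remains to treat the edge in higher dimensions.

**Theorem 4.1.** *Let $\Lambda=1$ and $\lambda_1>0$. There is a constant $C=C(\lambda_1)$ such that, for every large $\kappa$, some quadratic in four variables with condition number $\kappa$ has an infinite run with*

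$$f_{k+1}\ge(1-C/\kappa)f_k\qquad\text{for all }k. \tag{4.1}$$

In our example the gradient points almost along the top eigenvector and nearly reverses at each step. Two small components oscillate with frequencies in the ratio $1:2$. The factor $\phi_k<1$ damps both oscillations, but their interaction feeds both of them. We balance these effects by the method of averaging [13], with (3.5) as an exact balance law.

### 4.1. The Expansion of One Step

Put $\nu=\lambda_1\in(0,1/2]$, so that $\phi(c)=1-\nu(1-c)$. Let $h=2\pi/N$ for a large integer $N$. The index $j$ always takes the values $1,2$. Take $A=\operatorname{diag}(a_0,a_1,a_2,a_3)$ with

$$0<a_0\le h^7,\qquad a_j=h^2\omega_j^2,\qquad \omega_j=j+h\delta_j,\qquad a_3=4, \tag{4.2}$$

where $\delta_1,\delta_2$ will be chosen later.

Iteration (3.1) commutes with the scaling $(g,v)\mapsto(g/\theta,\theta v)$ and with reflection of the last coordinate. We use these symmetries to write each state as

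$$g=(y_0,y_1,y_2,1),\qquad v=(p_0,p_1,p_2,-m),\qquad y^Tp=m-1, \tag{4.3}$$

where $y,p\in\mathbb R^3$. A superscript $+$ denotes the next normalized state. Put $E=\sum_{l=0}^2a_lp_l^2$, $\gamma=1/(4m^2+E)$, and $\theta=4\gamma m-1$. For $l=0,1,2$, one step is

$$y_l^+=\frac{y_l+\gamma a_lp_l}{\theta},\qquad p_l^+=\phi\theta p_l-\frac{y_l^+}{1+\|y^+\|^2},\qquad m^+=\frac1{1+\|y^+\|^2}-\phi\theta m. \tag{4.4}$$

Introduce coordinates $u>0$, $\xi\in\mathbb R$, and $z_j=X_j-iP_j\in\mathbb C$ by

$$y_0=h^{3/2}\sqrt u,\quad m=\frac12-\frac{h^2\xi}4,\quad y_j=h^{3/2}\Big(X_j-\frac{h\omega_j}2P_j\Big),\quad p_j=\frac{h^{1/2}P_j}{\omega_j}. \tag{4.5}$$

The remaining variable $p_0$ is determined by (4.3). Denote

$$S=u+X_1^2+X_2^2,\qquad F_j=\lim_{s\to a_j}(a_j-s)\mathcal F_s(g,v).$$

The two symmetries leave $F_j$ unchanged. All $O$-terms below are uniform in $a_0$, and uniform for $(u,\xi,z_1,z_2,\delta_1,\delta_2)$ in compact sets with $u>0$.

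**Lemma 4.2.** *As $h\to0$,*

$$\begin{aligned}
z_j^+&=e^{ijh}z_j+h^2(i\delta_jz_j-\xi\bar z_j)+O(h^3),\\
u^+&=u-2h^2\xi u+O(h^3),\\
\xi^+&=\xi+4h\big((1-\nu)S-P_1^2-P_2^2\big)+O(h^2).
\end{aligned} \tag{4.6}$$

*Furthermore,*

$$4h^{-3}F_j=|z_j|^2+O(h), \tag{4.7}$$

$$F_j^+-F_j=\frac{2\nu h^5}{\omega_j}\Big(SX_jP_j-\frac{jh}2SX_j^2+O(h^2)\Big). \tag{4.8}$$

*The first derivatives of the remainder in (4.7) with respect to $X_1,X_2,P_1,P_2$ are also $O(h)$.*

*Proof.* Put $b_l=y_lp_l$. Then $b_j=O(h^2)$, $b_0=-\frac12+O(h^2)$, and $p_0=O(h^{-3/2})$. Hence

$$E=h^3(P_1^2+P_2^2)+O(h^4),\qquad \gamma=1+O(h^2).$$

The identity $\theta m=1-m-\gamma E$ gives $\theta=1+h^2\xi+O(h^3)$. From (4.4),

$$y_0^+=y_0\big(1-h^2\xi+O(h^3)\big),\qquad h^{-3/2}y_j^+=X_j+\frac{h\omega_j}2P_j-h^2\xi X_j+O(h^3).$$

This proves the formula for $u^+$. Consecutive gradients have the directions $(y,1)$ and $(y^+,-1)$, so

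$$1-\phi=\frac\nu2\|y+y^+\|^2+O(h^6)=2\nu h^3S+O(h^5). \tag{4.9}$$

The formula for $p_j^+$ and (4.5) now give

$$\begin{aligned}
P_j^+&=\big(1-\tfrac12h^2\omega_j^2\big)P_j-h\omega_jX_j+h^2\xi P_j+O(h^3),\\
X_j^+&=\big(1-\tfrac12h^2\omega_j^2\big)X_j+h\omega_jP_j-h^2\xi X_j+O(h^3).
\end{aligned}$$

These combine to the formula for $z_j^+$. The formula for $\xi^+$ follows from

$$\begin{aligned}
m^+-m&=\gamma E-\|y^+\|^2+(1-\phi)\theta m+O(h^6)\\
&=h^3\big(P_1^2+P_2^2-(1-\nu)S\big)+O(h^4).
\end{aligned}$$

With $y_3=1$ and $p_3=b_3=-m$, definition (3.4) gives

$$F_j=b_j+b_j^2+\sum_{l\ne j}\frac{a_ly_j^2p_l^2+a_jy_l^2p_j^2-2a_jb_jb_l}{a_l-a_j}. \tag{4.10}$$

The term $l=0$ is $2b_jb_0+O(h^4)=-b_j+O(h^4)$. The term $l=3$ is $\frac14h^3|z_j|^2+O(h^4)$. The remaining term and $b_j^2$ are $O(h^4)$. This proves (4.7). Its remainder is a polynomial of bounded degree in $X_1,X_2,P_1,P_2$, so the derivatives obey the same bound.

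Finally, multiplying (3.5) by $a_j-s$ and letting $s\to a_j$ gives

$$F_j^+-F_j=(1-\phi)\big(\phi(y_j+\gamma a_jp_j)p_j-(1+\phi)F_j\big).$$

Here $(y_j+\gamma a_jp_j)p_j=h^2X_jP_j/\omega_j+\frac12h^3P_j^2+O(h^5)$. Substituting (4.7) and (4.9) proves (4.8). □

### 4.2. The Return after $N$ Steps

Let $\mathbf w=(u_0,\xi_0,\delta_1,\delta_2,I_1,I_2)$ with $u_0,I_1,I_2>0$. Start from

$$u=u_0,\qquad \xi=\xi_0,\qquad z_j=\sqrt{I_j}\,e^{i\vartheta_j},\qquad \vartheta_1=0,\quad \vartheta_2=-\frac\pi4.$$

A superscript $(k)$ denotes the value after $k$ steps. Put $\psi_j(t)=2jt+2\vartheta_j$, and let $\langle\cdot\rangle$ be the mean over $[0,2\pi]$. Define functions of $t$ by

$$\begin{aligned}
\hat\xi'&=4(1-\nu)u_0-2\nu(I_1+I_2)+(4-2\nu)\sum_jI_j\cos\psi_j,&\hat\xi(0)&=\xi_0,\\
\Xi'&=\hat\xi,&\Xi(0)&=0,\\
\zeta_j'&=i\delta_j-\hat\xi e^{-i\psi_j},&\zeta_j(0)&=0.
\end{aligned} \tag{4.11}$$

We measure the failure of the state to return by the six-component vector

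$$\mathcal R_N(\mathbf w)=\left(\xi^{(N)}-\xi_0,\ \ \frac{u^{(N)}-u_0}h,\ \ \Big(\frac1h\arg\frac{z_j^{(N)}}{z_j^{(0)}}\Big)_j,\ \ \Big(\frac{j(F_j^{(N)}-F_j^{(0)})}{4\pi\nu h^5}\Big)_j\right).$$

**Lemma 4.3.** *Uniformly for $\mathbf w$ in compact sets, $0\le k\le N$, and $t=kh$,*

$$z_j^{(k)}=\sqrt{I_j}\,e^{i\psi_j/2}(1+h\zeta_j)+O(h^2),\qquad u^{(k)}=u_0(1-2h\Xi)+O(h^2). \tag{4.12}$$

*On such sets, $\mathcal R_N$ is continuous for large $N$ and converges uniformly to the smooth map*

$$\mathcal R(\mathbf w)=\Big(\hat\xi(2\pi)-\xi_0,\ -2u_0\Xi(2\pi),\ \big(\operatorname{Im}\zeta_j(2\pi)\big)_j,\ (\Gamma_j-D_j)_j\Big). \tag{4.13}$$

*Here, after substitution of (4.12), $\Gamma_j$ is the mean of the coefficient of $h$ in $SX_jP_j$, and $D_j$ is the mean of the leading term of $\frac j2SX_j^2$.*

*Proof.* While the variables stay in a fixed compact set, summing (4.6) gives $z_j^{(k)}=\sqrt{I_j}e^{i\psi_j/2}+O(h)$ and $u^{(k)}=u_0+O(h)$. It then gives $\xi^{(k)}=\hat\xi(t)+O(h)$.

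Choose that compact set to contain a neighborhood of these limit curves. By induction on $k$, the variables stay in it for $k\le N$ when $h$ is small, and they depend continuously on $\mathbf w$. Insert the three estimates into the $h^2$ terms of the first two lines of (4.6) and sum again. Replacing Riemann sums by integrals gives (4.12), and hence the first four components of (4.13).

The leading term of $SX_jP_j$ is

$$-\frac{I_j}2\Big(u_0+\frac12\sum_{l=1}^2I_l(1+\cos\psi_l)\Big)\sin\psi_j. \tag{4.14}$$

This is a trigonometric polynomial of degree at most eight. Its mean is zero for all values of $u_0$, $I_l$, and $\vartheta_l$. Its sum over $t=kh$, $0\le k<N$, therefore vanishes exactly when $N>8$. Summing (4.8) gives

$$F_j^{(N)}-F_j^{(0)}=\frac{4\pi\nu h^5}{j}\big(\Gamma_j-D_j+O(h)\big).$$

This yields the last two components. Smoothness of $\mathcal R$ is clear from (4.11). □

**Lemma 4.4.** *The map $\mathcal R$ has a zero with $u_0,I_1,I_2>0$ at which its Jacobian is nonsingular.*

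*Proof.* The Jacobian of the first four components with respect to $(u_0,\xi_0,\delta_1,\delta_2)$ is triangular. Its diagonal entries are $8\pi(1-\nu)$, $-4\pi u_0$, $2\pi$, $2\pi$. These four components vanish exactly when

$$u_0=\frac{\nu(I_1+I_2)}{2(1-\nu)},\qquad \hat\xi=(2-\nu)\sum_j\frac{I_j}j\sin\psi_j,\qquad \delta_j=-\frac{(2-\nu)I_j}{2j}. \tag{4.15}$$

It suffices to show that, under (4.15), the map $(I_1,I_2)\mapsto(\Gamma_j-D_j)_j$ has a nonsingular zero.

Put $\chi_l=\zeta_le^{i\psi_l}$ for $l=1,2$. Up to $O(h^2)$, (4.12) gives

$$\begin{aligned}
X_l^2&=\tfrac12I_l(1+\cos\psi_l)+hI_l(\operatorname{Re}\zeta_l+\operatorname{Re}\chi_l),\\
X_lP_l&=-\tfrac12I_l\sin\psi_l-hI_l\operatorname{Im}\chi_l.
\end{aligned} \tag{4.16}$$

Under (4.15), the functions $\Xi,\zeta_1,\zeta_2$ are periodic. Adding constants to them amounts to varying $u_0,I_l,\vartheta_l$ in (4.14), whose mean is always zero. Such constants do not affect $\Gamma_j$, so we may give these three functions mean zero.

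Then $\Xi$ is a combination of $\cos\psi_1$ and $\cos\psi_2$. Also, $\zeta_l'$ is a combination, with purely imaginary coefficients, of the nonconstant functions among $e^{i(\pm\psi_j-\psi_l)}$. Hence $\chi_l$ is a real combination of $e^{\pm i\psi_1}$ and $e^{\pm i\psi_2}$. Since $\langle\sin\psi_j\rangle=\langle\cos\psi_l\sin\psi_j\rangle=0$, the functions $\Xi$ and $\chi_l$ contribute nothing to $\Gamma_j$. An integration by parts leaves

$$\begin{aligned}
\Gamma_j&=-\frac{I_j}2\Big\langle(I_1\operatorname{Re}\zeta_1+I_2\operatorname{Re}\zeta_2)\sin\psi_j\Big\rangle\\
&=\frac{I_j}{4j}\Big\langle\hat\xi\,(I_1\cos\psi_1+I_2\cos\psi_2)\cos\psi_j\Big\rangle.
\end{aligned} \tag{4.17}$$

For our phases, $\cos\psi_1=\cos2t$, $\cos\psi_2=\sin4t$, and $\hat\xi=(2-\nu)(I_1\sin2t-\frac12I_2\cos4t)$. The last mean in (4.17) is $(2-\nu)I_1I_2/8$ for $j=1$ and $(2-\nu)I_1^2/4$ for $j=2$. Computing $D_j$ from (4.15) and (4.16), we obtain

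$$\Gamma_1=\Gamma_2=\frac{2-\nu}{32}I_1^2I_2,\qquad D_j=\frac{jI_j}{16}\left(\frac{2(I_1+I_2)}{1-\nu}+I_j\right). \tag{4.18}$$

Thus both gains $\Gamma_j$ are positive. With $I_2=rI_1$,

$$\begin{aligned}
D_2-D_1&=\frac{I_1^2}{16(1-\nu)}\big(2(3-\nu)r^2+2r-(3-\nu)\big),\\
\Gamma_1-D_1&=\frac{I_1^2}{32}\left((2-\nu)rI_1-\frac{2(3-\nu+2r)}{1-\nu}\right).
\end{aligned}$$

The quadratic in the first line has a simple positive root $r$. For this $r$, the second line has a simple positive root $I_1$. At that point, the Jacobian of these two expressions with respect to $(r,I_1)$ is triangular and nonsingular. □

*Proof of Theorem 4.1.* Take a small closed ball around the zero of Lemma 4.4, on which $\mathcal R$ has no other zero. Its Brouwer degree there is $\pm1$. By Lemma 4.3, we can fix $N$ so large that $\mathcal R_N$ has a zero in this ball for every $a_0\in(0,h^7]$.

At such a zero, the quantities $u,\xi,\arg z_j,F_j$ have the same values at steps $0$ and $N$. With $u,\xi$, and both arguments fixed, consider the map

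$$(|z_1|^2,|z_2|^2)\longmapsto4h^{-3}(F_1,F_2).$$

By Lemma 4.2, it is $O(h)$-close to the identity in $C^1$ on a fixed rectangle in the open positive quadrant containing both states. It is therefore injective, provided $N$ was chosen large enough. So $z_j^{(N)}=z_j^{(0)}$, and the normalized state is periodic.

Undoing the normalization and putting $x_k=A^{-1}g_k$ gives an infinite run. At every step,

$$1-\frac{f_{k+1}}{f_k}=\frac{\gamma_k}{g_k^TA^{-1}g_k}\le\frac{a_0\gamma}{y_0^2}=\frac{a_0\gamma}{h^3u},$$

where the last two expressions use the normalized state. Here $h$ is fixed, and $\gamma/u$ is bounded independently of $k$ and $a_0$. Taking $a_0=4/\kappa$ proves (4.1) for all $\kappa\ge4h^{-7}$. □

Theorems 3.5, 3.8, and 4.1 cover all weights. With Lemma 2.2, they give the following result.

**Theorem 4.5.** *Let $\lambda_1,\lambda_2\ge0$ be fixed and not both zero. There is a constant $C$ such that $R_n(\kappa)\ge1-C/\kappa$ for all $n\ge4$ and all large $\kappa$. A factor at least this large occurs for Algorithm 2.1, started with $d_0=-g_0$, on a $C^\infty$ function with Lipschitz gradient and bounded level sets. This function is quadratic near its minimizer, with condition number at most $\kappa$.*

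## 5. Conclusions

For exact line search and locally quadratic objectives, the bound $2\lambda_1+\lambda_2\le1$ of [3] does have a meaning for the speed of the hybrid method. Within this region, the weights that are accelerated in two variables are exactly those on the edge with $\lambda_1>0$. In four or more variables, resonance removes this worst-case advantage, and no other fixed weights provide it. The safeguard (3.10) recovers it in every dimension.

Three questions remain open. We have not determined the rate on the edge for $n=3$, nor the two-variable rate for $\Lambda>1>\lambda_2$. Also, the resonant runs use specially chosen eigenvalues and initial states, so the behavior of the edge formulas from typical starting points is still unknown.
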